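# The cost of Bayesian model selection in nondecomposable graphical Gaussian models

Claude

*Autonomous unpublished manuscript*

SUMMARY

Under a $G$-Wishart prior, the marginal likelihood of a graphical Gaussian model can be approximated by Monte Carlo whether or not its graph is decomposable. We determine the worst-case cost of the remaining step, finding the mode of the posterior distribution on graphs or sampling from it. There are $p$ variables and $n$ observations, the prior scale matrix is the identity, and we assume the randomised exponential time hypothesis. For the uniform prior on graphs and rational data of unrestricted precision, the cost is $2^{\Theta(p^2)}$, up to a polynomial in the length of the data. Next let $n$ grow regularly between a fixed power of $\log p$ and $p$, let the data be bounded by $p$, and let the prior odds of an edge be $2^{-\lceil(\log p)^2\rceil}$. The logarithm of the cost is then $np$, up to powers of $\log p$. This lower bound holds even for independent observations from a sparse model with polylogarithmic condition number. In the same setting, it holds without any complexity hypothesis for Markov chains that change at most $np/(\log p)^c$ edges per step, where $c$ is a constant.

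*Some keywords:* Covariance selection; Exponential time hypothesis; $G$-Wishart distribution; High-dimensional data; Marginal likelihood; Mixing time.

## 1 Introduction

A graph $G=(V,E)$ on $V=\{1,\dots,p\}$ defines the family of centred Gaussian distributions whose precision matrices vanish on the missing edges of $G$. Under the conjugate $G$-Wishart prior (Roverato, 2002), the marginal likelihood of this model is a ratio of two normalising constants. Atay-Kayis & Massam (2005) gave a Monte Carlo method for these constants, so that model selection need not be confined to decomposable graphs. They enumerated all graphs on four vertices and pointed to stochastic search for gene expression data with 150 variables (Jones et al., 2005). Later work has produced exact series (Uhler et al., 2018), fast approximations (Mohammadi et al., 2023) and many search algorithms, reviewed by Vogels et al. (2024).

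The aim of this paper is to find what the passage from decomposable graphs to all graphs costs, once each marginal likelihood can be computed. Counting models does not give the answer. There are at least $2^{\lfloor p^2/4\rfloor}$ decomposable graphs, but their marginal likelihoods factorise over cliques and separators, and dynamic programming finds the best one in $O(4^p)$ steps (Kangas et al., 2014). Directed acyclic graphs also admit algorithms with $2^{O(p)}$ steps (Koivisto & Sood, 2004).

We show that, under the randomised exponential time hypothesis, there is no such algorithm for arbitrary undirected graphs. For the uniform prior and unrestricted rational data, §4 proves that a fixed power of the number of graphs is needed. In §5 we treat $n\le p$ with a prior that strongly favours sparsity. For bounded data it then suffices to enumerate the graphs with at most $np$ edges. We prove that the resulting exponent is optimal up to powers of $\log p$, even for samples from a sparse and moderately conditioned Gaussian model. In §6 we obtain the same exponent unconditionally for Markov chains with moves of restricted size.

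Related problems are known to be NP-hard, including the selection of directed graphs (Chickering, 1996) and of graphs of bounded treewidth (Srebro, 2003). NP-hardness does not separate $2^{O(p)}$ from $2^{\Omega(p^2)}$. Kowalik & Socała (2018) proved a bound of the latter kind for list edge colouring. For Bayesian regression, Yang et al. (2016) gave an example of slow mixing, and conditions for fast mixing under sparsity priors. Our second construction follows Natarajan (1995) in reading sparse approximation as a covering problem. Two difficulties are special to the present setting. A problem of size nearly $np$ must be encoded in only $p$ variables, and when $n<p$ the likelihood gives little control over perturbations of low rank.

## 2 Preliminaries: the posterior distribution and three tasks

Let $M^+(G)$ be the cone of positive definite matrices that vanish on the missing edges of $G$. Write $\langle A,B\rangle=\operatorname{tr}(AB^T)$, and let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. The $G$-Wishart distribution $W_G(\delta,D)$ has normalising constant

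$$I_G(\delta,D)=\int_{M^+(G)}|K|^{(\delta-2)/2}\exp\{-\tfrac12\langle K,D\rangle\}\,dK .$$

Fix a rational $\delta>2$, for example the customary $\delta=3$. Given $G$, the precision matrix has prior $W_G(\delta,I)$. The prior probability of $G$ is proportional to $w^{|E|}$, where $0<w\le1$, so that $w=1$ gives the uniform prior. For data $z^{(1)},\dots,z^{(n)}$, put $U=\sum_i z^{(i)}z^{(i)T}$ and $\alpha=\delta+n$. The posterior distribution is

$$\Pi(G)\propto w^{|E|}\,\frac{I_G(\alpha,I+U)}{I_G(\delta,I)}. \tag{1}$$

We consider three tasks. The input is rational and has bit length $L$.

(a) Return a graph $G$ with $\Pi(G)\ge\frac12\max\Pi$.

(b) Estimate the posterior probability of a given edge to within $1/3$.

(c) Sample from a distribution within total variation distance $1/4$ of $\Pi$.

A randomised algorithm for (a) or (b) must succeed with probability at least $3/4$.

The exponential time hypothesis, ETH, asserts that for some $c>0$ no deterministic algorithm decides 3-satisfiability with $v$ variables in time $O(2^{cv})$. Randomised ETH asserts the same for algorithms with bounded error. In both, one may assume that there are $O(v)$ clauses (Impagliazzo et al., 2001). We use two known consequences. Let $\operatorname{vc}(\Gamma)$ be the smallest size of a vertex cover of a graph $\Gamma$.

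**Proposition 1.** *(i) Under ETH there is $c>0$ such that no deterministic algorithm decides in time $O(2^{cN})$ whether some subset of $N$ given integers in $[0,4^N)$ has a given sum. Under randomised ETH this extends to randomised algorithms.*

*(ii) There are constants $\gamma_0,c_2>0$ with the following property. Under randomised ETH, no randomised algorithm with running time $\exp\{N/(\log N)^{c_2}\}$, given an integer $h$ and a graph $\Gamma$ with $N$ edges and degrees at most three, distinguishes $\operatorname{vc}(\Gamma)\le h$ from $\operatorname{vc}(\Gamma)\ge h+\gamma_0N$.*

Part (i) follows from the reduction in Cormen et al. (2009, §34.5.5). Part (ii) follows from the probabilistically checkable proofs of length $v(\log v)^{O(1)}$ of Dinur (2007), and the linear-size reductions of Papadimitriou & Yannakakis (1991) and Alimonti & Kann (2000).

Throughout, $C$ denotes a constant that depends at most on $\delta$ and may change from line to line.

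## 3 A uniform approximation to the marginal likelihood

We need to compare all graphs at once, including dense nondecomposable ones. Let $D^{-1}=T^TT\in M^+(G)$, with $T$ upper triangular with positive diagonal. Theorem 1 of Atay-Kayis & Massam (2005) writes $I_G(\alpha,D)$ as an explicit product times the mean of a function with values in $(0,1]$. It therefore gives

$$I_G(\alpha,D)\le\prod_{i=1}^p2^{(\alpha+\nu_i)/2}(2\pi)^{\nu_i/2}\,\Gamma\Big(\frac{\alpha+\nu_i}2\Big)\,t_{ii}^{\alpha+d_i}, \tag{2}$$

where $d_i$ is the degree of $i$ and $\nu_i$ is the number of its later neighbours. This yields a coarse but uniform version of the Laplace approximation used by Lenkoski & Dobra (2011). For positive definite $S$ and $K$, put

$$F_S(K)=\tfrac12\{\langle K,S\rangle-\log|KS|-p\},\qquad F_S(G)=\min_{K\in M^+(G)}F_S(K).$$

If $1+x_j$ are the eigenvalues of $KS$, then $2F_S(K)=\sum_j\{x_j-\log(1+x_j)\}$. Each summand is at least $\min(x_j^2,1)/4$, and is at most $x_j^2$ when $|x_j|\le1/2$.

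**Lemma 1.** *Let $\alpha>2$ and let $S$ have eigenvalues in $[1/\kappa,\kappa]$. For every $G$,*

$$\Big|\log I_G(\alpha,\alpha S)+\frac\alpha2(p+\log|S|)+\alpha F_S(G)+\frac{p+|E|}2\log\alpha\Big|\le C(p+|E|)\log(2p\kappa).$$

*The minimiser $\hat K$ of $F_S$ on $M^+(G)$ has eigenvalues in $[1/(p\kappa),p\kappa]$. Changing its free entries by at most $\rho=(2p^2\kappa\sqrt\alpha)^{-1}$ keeps it in $M^+(G)$ and increases $\alpha F_S$ by at most one.*

*Proof.* The matrix $\hat K^{-1}$ agrees with $S$ on the diagonal and on $E$. Hence $\langle\hat K,S\rangle=p$ and $\operatorname{tr}\hat K^{-1}=\operatorname{tr}S$, which gives the eigenvalue bounds. Also $\log|\hat K|=-\log|S|-2F_S(G)$.

For the upper bound, apply (2) to $D=\alpha\hat K^{-1}$, which gives the same integral as $\alpha S$. Here $\prod t_{ii}^2=|\hat K|\alpha^{-p}$ and $t_{ii}^2\le p\kappa/\alpha$. By Stirling's formula and $(1+\nu/\alpha)^{\alpha}\le e^{\nu}$,

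$$2^{(\alpha+\nu)/2}\,\Gamma\{(\alpha+\nu)/2\}\le C(\alpha/e)^{\alpha/2}\alpha^{(\nu-1)/2}p^{\nu/2}\qquad(0\le\nu\le p-1).$$

Multiply these bounds, using $\sum\nu_i=|E|$ and $\sum d_i=2|E|$.

Now let $K$ lie in the cube of half-width $\rho$ about $\hat K$. Then $\Delta=\hat K^{-1/2}(K-\hat K)\hat K^{-1/2}$ has $\|\Delta\|_F\le(2\sqrt\alpha)^{-1}$. Thus $K\in M^+(G)$ and

$$\alpha\{F_S(K)-F_S(G)\}=\tfrac\alpha2(\operatorname{tr}\Delta-\log|I+\Delta|)\le1 .$$

The integrand of $I_G(\alpha,\alpha S)$ is $|K|^{-1}\exp\{-\frac\alpha2(p+\log|S|)-\alpha F_S(K)\}$, and $|K|\le(2p\kappa)^p$ on the cube. The cube has volume $(2\rho)^{p+|E|}$, which gives the lower bound. □

Since $I_G(\alpha,sD)=s^{-p\alpha/2-|E|}I_G(\alpha,D)$, applying Lemma 1 to both constants in (1) gives the following.

**Proposition 2.** *Let $I+U=s\alpha S$, where $s>0$ and $S$ has eigenvalues in $[1/\kappa,\kappa]$. Put $\lambda=\log(s\sqrt\alpha/w)$. There is $c_U$, not depending on $G$, such that*

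$$\big|\log\Pi(G)-c_U+\alpha F_S(G)+\lambda|E|\big|\le C(p+|E|)\log(2p\kappa). \tag{3}$$

We can now record what enumeration achieves.

**Proposition 3.** *Tasks (a)–(c) can be done by a randomised algorithm in time $2^{p(p-1)/2}L^{O(1)}$. Suppose further that $n\le p$, that the data have modulus at most $p$, and that $w\le p^{-c_1}$ for a large enough constant $c_1$. Then time $\exp\{O(np\log p)\}L^{O(1)}$ suffices.*

*Proof.* The integrands in (1) are log-concave. Each integral can therefore be estimated to within one per cent, with failure probability $2^{-p^2-3}$, in time $L^{O(1)}$ (Lovász & Vempala, 2006). Doing so for every graph proves the first claim.

For the second, take $s=1$, so that $\kappa=p^{O(1)}$. The empty graph has $F_S\le p\log\kappa$. By (3), $\Pi(G)/\Pi(\emptyset)\le p^{-3|E|}$ whenever $|E|>np$. Since

$$\sum_Gp^{-2|E|}=(1+p^{-2})^{p(p-1)/2}<2, \tag{4}$$

these graphs have total probability at most $2p^{-np}\Pi(\emptyset)$. We enumerate the others. □

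## 4 The uniform prior on graphs

### 4.1 The construction

We encode a subset sum problem with $q^2$ items in $4q+3$ variables. Start with $N$ integers in $[0,4^N)$ and a target $t'$ between zero and their total. Let $q$ be the least even integer with $q^2\ge2N$, and put $B=4^{q^2}$. Append zeros to obtain $q^2$ integers, add $B$ to each, and arrange the results as $a_{ij}\in[B,2B]$ for $1\le i,j\le q$. With $t=NB+t'$, the problem becomes

$$\sum_{i,j}a_{ij}s_{ij}=t,\qquad s_{ij}\in\{0,1\}. \tag{5}$$

Indeed, a solution of (5) must select exactly $N$ items, and the appended items can make up this number. We assume that $q$ is large, and put $\eta=B^{-2}$ and $\zeta=B^{-3}$.

Let $e_1,\dots,e_q,f_1,\dots,f_q,o_1,o_2,o_3$ be the standard basis of $\mathbb R^{2q+3}$. Put $f=\sum f_j$ and $y=o_1+o_2-f/q$. The $p=4q+3$ vertices are identified with the vectors

$$r_i=e_i+o_1,\qquad r_i'=r_i-\eta\sum_la_{il}f_l,\qquad f_j,\qquad y_j=y+f_j\qquad(1\le i,j\le q),$$

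$$y_0=y_1+\sum_ir_i-\eta tf_1,\qquad g=o_3+\sum_i(-1)^ie_i,\qquad g'=g+f .$$

All have norm at most $2q$. We distinguish three kinds of pairs of vertices.

- The *fixed pairs* are $(f_j,f_l)$ for $j\ne l$, all $(g,f_j)$, and $(y_j,g)$ and $(y_j,g')$ for $0\le j\le q$.
- The *alternatives* at $(i,j)$ are $(r_i,f_j)$ and $(r_i',f_j)$.
- All other pairs are *ordinary*.

If $\eta$ is replaced by zero, direct calculation shows that the first two kinds are orthogonal, while ordinary pairs have inner product of modulus at least $1/q$.

Let $A$ have the $p$ vectors as its rows. Put $\Phi=(A,\ \zeta I_p)$ and $K_*=\Phi\Phi^T$. The data are the columns of $2^{q^5}K_*^{-1}\Phi$, each repeated $q^{17}$ times. They are rational and can be written down in time polynomial in $q$, and $U=q^{17}4^{q^5}K_*^{-1}$. Proposition 2, with $w=1$, applies to

$$S=K_*^{-1}+q^{-17}4^{-q^5}I,\qquad\log\kappa=O(q^2),\qquad\lambda=q^5\log4+O(\log q).$$

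The right-hand side of (3) is $O(q^4)$, and $K_*^{-1}\preceq S\preceq(1+4^{-q^5})K_*^{-1}$.

Call a graph *tight* if its missing edges are exactly the fixed pairs and one alternative at each $(i,j)$. All tight graphs have the same number $s_0$ of edges. For any $G$, let $s_{ij}(G)=1$ if $(r_i,f_j)\in E$, and $s_{ij}(G)=0$ otherwise.

### 4.2 The lower bound

For a symmetric matrix $\Omega$, write $\Omega(u,v)=u^T\Omega v$.

**Lemma 2.** *If (5) has a solution, some tight graph $G_0$ has $\alpha F_S(G_0)\le1$.*

*Proof.* Put $r_i^*=e_i-(-1)^io_3$ and $f_j^*=f_j+o_2/q$. These vectors are orthogonal to $y$ and $g$, and form a dual system to the $r_i$ and $f_j$. Given a solution, let

$$\Omega=I+\eta\sum_{i,j}a_{ij}s_{ij}(r_i^*f_j^{*T}+f_j^*r_i^{*T}),\qquad K=A\Omega A^T+\zeta^2I .$$

Then $\Omega(r_i,f_j)=\eta a_{ij}s_{ij}$ and $\Omega(r_i',f_j)=\eta a_{ij}(s_{ij}-1)$, so one alternative vanishes at each $(i,j)$.

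The form $\Omega$ agrees with the usual inner product on the span of the $f_j$, and whenever one argument is $y$ or $g$. Hence it vanishes on every fixed pair, except possibly $(y_0,g')$. There its value is $\eta(\sum a_{ij}s_{ij}-t)=0$.

Finally, $\|K_*^{-1/2}(K-K_*)K_*^{-1/2}\|_F\le\|\Omega-I\|_F\le q^{O(1)}/B$. Thus $K$ is positive definite and $\alpha F_S(K)\le q^{O(1)}/B^2$. □

**Lemma 3.** *If $F_S(G)\le q^{-9}$, then $|E|\ge s_0$. If also $|E|=s_0$, then $s_{ij}(G)$ solves (5).*

*Proof.* Let $K$ attain $F_S(G)$. The eigenvalues of $KS$ are within $3q^{-9/2}$ of one, so those of $KK_*^{-1}$ are within $q^{-4}$ of one. The rows of $K_*^{-1/2}\Phi$ are orthonormal. Hence $K=\Phi\tilde\Omega\Phi^T$, where

$$\tilde\Omega=I+\Phi^TK_*^{-1}(K-K_*)K_*^{-1}\Phi,\qquad\|\tilde\Omega-I\|\le q^{-4}.$$

Let $\Omega$ be the leading block of $\tilde\Omega$, of order $2q+3$. Then $K_{uv}=\Omega(u,v)+O(q\zeta)$ and $|\Omega(u,v)-u^Tv|\le4q^{-2}$. Every ordinary pair is therefore an edge. Moreover

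$$\Omega(r_i,f_j)-\Omega(r_i',f_j)=\eta\sum_la_{il}\Omega(f_l,f_j)\ge\eta B/2,$$

so at least one alternative at each $(i,j)$ is an edge. Thus $|E|\ge s_0$, with equality only if $G$ is tight.

Let $G$ be tight, and write $\approx$ for equality up to $q^{O(1)}\zeta$. The fixed pairs give $\Omega(f_j,f_l)\approx0$ for $j\ne l$, and $\Omega(y_j,f)\approx0$ for $0\le j\le q$. Put $\omega=\Omega(f_1,f_1)\ge1/2$. Subtracting the relation for $y_1$ from the others, we obtain

$$\Omega(f_j,f_j)\approx\omega,\qquad\sum_{i,j}\Omega(r_i,f_j)\approx\eta t\omega .$$

The missing alternatives give $\Omega(r_i,f_j)\approx\eta a_{ij}s_{ij}(G)\,\omega$. The integer $\sum a_{ij}s_{ij}(G)-t$ therefore has modulus at most $q^{O(1)}\zeta/\eta<1$. □

**Theorem 1.** *Let $w=1$. Under ETH there is $c>0$ such that no deterministic algorithm performs (a) or (b), for all rational data, in time $2^{cp^2}L^{O(1)}$. Under randomised ETH the same holds for randomised algorithms and each of (a), (b) and (c). The data may be restricted to have $n$ and $L$ polynomial in $p$.*

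*Proof.* Suppose that (5) is solvable, and let $G$ be a graph for which $s_{ij}(G)$ is not a solution. By Lemma 3, either $|E|\ge s_0+1$ or $\alpha F_S(G)\ge q^8$. Since $\lambda p^2=O(q^7)$, in both cases (3) and Lemma 2 give

$$\Pi(G)/\Pi(G_0)\le\exp\{-\lambda+O(q^4)\}.$$

Such graphs have total posterior probability at most $e^{-q^5}$. A successful output of (a) therefore solves (5), and an output of (c) does so with probability above $2/3$. A proposed solution is easily checked.

For (b), estimate the probability of the edge $(r_i,f_j)$ belonging to an original item. If the estimate is at least $1/2$, some solution selects that item. Otherwise some solution omits it. Adjust $t'$ accordingly, replace the item by zero, and repeat. After $N$ calls we have a solution if one exists. For a randomised algorithm we use medians of repeated calls.

Since $p^2=O(N)$, each case contradicts Proposition 1(i) when $c$ is small. □

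## 5 More variables than observations

### 5.1 The method

The data of §4 are extremely ill-conditioned and have $n>p$. We now consider independent samples with $n\le p$. An integer parameter $m$ controls both the conditioning and the loss in the exponent. For large constants $c_0$ and $c_1$, depending only on $\delta$, assume that

$$m\ge(\log p)^{c_0},\qquad m^{16}\le n\le p,\qquad c_1\frac{(\log p)^2}{\log m}\le\log\frac1w\le(\log p)^3. \tag{6}$$

Limits are taken as $p\to\infty$, and "with high probability" means with probability $1-o(1)$. We write $\tilde O(x)$ for a quantity at most $x$ times a fixed power of $\log p$. These powers do not depend on $c_0$, which we choose last, so that every $\tilde O(1)$ below is $o(\sqrt m)$.

Let $\Gamma$ be a graph with degrees at most three and $N$ edges, where

$$pm^3\le N\le np/m^{12}. \tag{7}$$

Define the integer $k$ by $m^{k+4}\le p<m^{k+5}$, and put $d=N/m^k$ and $\tau=(m/n)^{1/2}$. Then

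$$k\ge12,\qquad m^7\le d\le n/m^7,\qquad N\le m^{2k-2}. \tag{8}$$

We construct a Gaussian distribution for whose samples the posterior number of edges is close to $s_*=kN+\operatorname{vc}(\Gamma)$. There are four steps.

*Step 1.* Draw each edge of $\Gamma$ as a path of $2k+1$ entries of a sparse matrix $Y$.

*Step 2.* Make $\tau Y$ a block of the precision matrix. Add variables that allow one edge of $G$ to stand for several entries of $Y$. A vertex cover then gives a sparse graph that fits the data.

*Step 3.* Show that every sparse graph that fits the data reproduces nearly all these entries.

*Step 4.* Count the edges that this requires.

### 5.2 Drawing the graph in a matrix

A *cell* is a word over $\{1,\dots,m\}$ with positions $0,\dots,2k$. Positions $3,\dots,k+2$ are *column positions* and the others are *row positions*. Cells thus index the entries of an $m^{k+1}\times m^k$ matrix. Two cells are *close* if they differ in at most one row position and at most one column position.

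Independently and uniformly, give each vertex of $\Gamma$ a label in $\{1,\dots,m\}^{2k}$ and each edge a colour in $\{1,\dots,m\}$. Orient the edges arbitrarily. An edge and a set $J\subseteq\{1,\dots,2k\}$ determine a cell: it has the colour in position 0, the letters of the head in $J$, and the letters of the tail elsewhere. The cells of the edge are

$$P_j:\ J=\{1,\dots,j\}\quad(0\le j\le2k),\qquad Q_c:\ J=\{1,\dots,c-1,c+1\}\quad(c=2,\ k+2).$$

The path $P_0,\dots,P_{2k}$ changes one letter at a time, as in the routing scheme of Valiant (1982). At each of the two *corners* $c$, the cells $P_{c-1},P_c,P_{c+1},Q_c$ form a rectangle. We call $P_0$ and $P_{2k}$ the *end cells*, at the tail and head respectively, and call the other cells *interior*.

Split the edges of $\Gamma$ into five matchings. The cells with a given name along one matching form a *family*. There are $5(2k+3)$ families, each consisting of at most $N$ independent uniform cells.

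An edge $e$ is *regular* if the following conditions hold.

- Its colour differs from those of the adjacent edges.
- The labels of the vertices of $e$ and of the adjacent edges differ from one another in every position.
- No cell of $e$ is close to a cell of an edge disjoint from $e$.

**Lemma 4.** *With high probability, at most $N/\sqrt m$ edges are irregular, and each row and column contains $\tilde O(d)$ cells of edges. If cells of two distinct regular edges are close, they are end cells at a common vertex.*

*Proof.* By (8), an edge is irregular with probability $O(k/m)+\tilde O(Nm^2/m^{2k+1})=\tilde O(1/m)$, and Markov's inequality applies. The number of cells of one family in a given row or column is binomial with mean at most $d$. It exceeds $2d$ with probability at most $e^{-d/3}$, and a union bound applies.

Two regular edges with close cells share a vertex $v$. The cells differ in position 0, so they agree in the row positions $1$ and $2k$. Letters that agree must come from $v$. An interior cell takes these two letters from different vertices, so both cells are end cells at $v$. □

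Let $Y$ have independent uniform signs at the cells $P_j$ of regular edges, and zeros elsewhere. In particular, $Y$ vanishes at the cells $Q_c$ of regular edges.

We shall twice use the following bound (Tropp, 2012). Suppose a matrix with at most $p$ rows and columns has independent signs at fixed places, at most $D$ in any row or column, and zeros elsewhere. Then its norm is $O\{(D\log p)^{1/2}\}$ with high probability. Thus, with high probability, $\tau\|Y\|=\tilde O\{(md/n)^{1/2}\}=o(1)$.

### 5.3 The Gaussian model

There is one *basic* vertex for each row and each column of $Y$. We attach to it the corresponding standard basis vector $a_u$ of $\mathbb R^{m^{k+1}+m^k}$.

There is one *derived* vertex for each vector $a_u$ with the following properties. It has two or three nonzero entries, all $\pm1$, the first being $+1$. Its support consists only of rows or only of columns, and these agree in all positions but one.

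Each basic index lies in $\tilde O(m^2)$ such supports, so we have used $\tilde O(m^{k+3})<p$ vertices. The remaining vertices are derived vertices with $a_u=0$. Let $A$ now have the derived vectors as its rows. Regard $Y$ as an off-diagonal block of a $p\times p$ matrix, and put

$$\Lambda=\begin{pmatrix}I&0\\A&m^{-1}I\end{pmatrix},\qquad\Omega=I+\tau(Y+Y^T),\qquad\Sigma=\Lambda\Omega^{-1}\Lambda^T .$$

Each derived variable is thus a signed sum of basic variables plus a little noise. The precision matrix is

$$K_*=\Sigma^{-1}=K_0+\tau(Y+Y^T),\qquad K_0=\Lambda^{-T}\Lambda^{-1}.$$

The graph of $K_0$ has at most $6p$ edges, and $\operatorname{tr}K_0\le5pm^2=o(N)$. Also $\|\Lambda\|^2=\tilde O(m^2)$ and $\|\Lambda^{-1}\|^2=\tilde O(m^4)$. Hence, with high probability,

$$m^{-5}I\preceq\Sigma\preceq m^5I,\quad\text{and the graph of }\Sigma^{-1}\text{ has all degrees at most }n/m. \tag{9}$$

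The data are $n$ independent draws from $N_p(0,\Sigma)$. We apply Proposition 2 with $s=1$, for which $\kappa=p^{O(1)}$ with high probability. By (6),

$$c_1k\log p\le\lambda\le2(\log p)^3. \tag{10}$$

Put $c_*=c_U-\alpha F_S(K_*)$, and let $\ell(K)$ be the log likelihood ratio of $K$ against $K_*$. Then

$$\alpha\{F_S(K)-F_S(K_*)\}=-\ell(K)+\tfrac12\operatorname{tr}(K-K_*)-\tfrac\delta2\log|K\Sigma|. \tag{11}$$

For input to an algorithm, the data are recorded to $p$ binary places. This changes (11) by $o(1)$ for all the matrices used below, whose entries are $p^{O(1)}$. The recorded sample can be simulated in polynomial time, up to $o(1)$ in total variation.

For $K\in M^+(G)$, the block of $\Lambda^TK\Lambda$ in the position of $Y$ is

$$R(K)=\sum K_{uv}\,a_ua_v^T. \tag{12}$$

The sum is over the edges $(u,v)$ of $G$ for which $a_u\ne0$ is supported on rows and $a_v\ne0$ on columns. We call these edges *tiles*. A tile *touches* the cells in the support of $a_ua_v^T$. These cells form a rectangle and are pairwise close, and the tile contributes an entry of the same modulus to each.

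**Lemma 5.** *Fix a minimum vertex cover $\mathcal C$ of $\Gamma$. With high probability, the graph $G_{\mathcal C}$ constructed below satisfies*

$$\log\Pi(G_{\mathcal C})\ge c_*-\lambda(s_*+6p)-CkN\log p .$$

*Proof.* Assign each regular edge to one of its vertices in $\mathcal C$. At each such vertex, group together the end cells there of the edges assigned to it. Split the other $2k$ cells $P_j$ of each regular edge into consecutive pairs. This gives at most $s_*$ groups.

On each group, $Y$ equals $\epsilon\,a_ua_v^T$ for a sign $\epsilon$ and vertices $u,v$, at least one of which is basic. Obtain $K$ from $K_0$ by putting $\tau\epsilon$ in the entries $(u,v)$ and $(v,u)$ for every group. Let $G_{\mathcal C}$ be its graph, which has at most $s_*+6p$ edges. Then

$$\Lambda^TK\Lambda=\Omega+\tau m^{-1}(Z+Z^T),$$

where $Z$ has an entry $\epsilon$ for each group of size two or three, indexed by its derived vertex and its basic vertex.

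Reversing all signs in a group reverses $\epsilon$ and leaves $(u,v)$ unchanged. Given the pairs $(u,v)$, the signs $\epsilon$ are therefore independent and uniform. By Lemma 4, $Z$ has $\tilde O(d)$ entries in each row and column, so $\tau\|Z\|=o(1)$ with high probability. The eigenvalues $1+x_j$ of $K\Sigma$ then satisfy

$$|x_j|\le\tfrac12,\qquad n\sum x_j^2=\tilde O(n\tau^2m^{-2}N)=\tilde O(N/m).$$

The mean and variance of $-\ell(K)$ are at most $n\sum x_j^2$. By Chebyshev's inequality, the right-hand side of (11) is $o(N)$ with high probability. Now use (3). □

To bound the probabilities of all other graphs we use a union bound with the Bhattacharyya distance, as in Barron & Cover (1991). If $1+x_j$ are the eigenvalues of $K\Sigma$, this distance is

$$H(K)=\frac12\sum_j\log\frac{1+x_j/2}{\sqrt{1+x_j}}\ \ge\ \frac1C\sum_j\min(x_j^2,1). \tag{13}$$

For a large constant integer $b$, a *grid matrix* is a positive definite matrix whose entries are multiples of $p^{-b}$ of modulus at most $p^b$. By Lemma 1, every $G$ has a grid matrix $K_G\in M^+(G)$ with $\alpha F_S(K_G)\le\alpha F_S(G)+1$.

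**Lemma 6.** *With high probability, every graph $G$ satisfies*

$$\log\Pi(G)\le c_*-2nH(K_G)-\lambda|E|+C(N+|E|)\log p .$$

*Proof.* For fixed $K$, the expectation of $e^{\ell(K)/2}$ is $e^{-nH(K)}$. There are at most $p^{C(p+j)}$ grid matrices with $j$ nonzero entries above the diagonal. Markov's inequality and a union bound show that, with high probability, for every $j$ they all satisfy

$$\ell(K)\le-2nH(K)+C(p+j)\log p .$$

In (11), $\operatorname{tr}(K_G-K_*)\ge-o(N)$ and $\log|K_G\Sigma|\le Cp\log p$. Now use (3). □

### 5.4 Perturbations of low rank

A bound on $H(K)$ leaves about $H(K)$ eigenvalues free to be large. A perturbation of that rank could in principle alter every nonzero entry of $Y$. We rule this out by showing that a sparse matrix of nearly low rank has a short description, so that its large entries miss most of our random cells. Golovnev et al. (2018) used short descriptions in this way for exactly low rank. The next lemma, which allows for errors, is a form of the decomposition of Drineas et al. (2008).

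**Lemma 7.** *Let $X$ have at most $p$ rows and columns, and lie within Frobenius distance $\varepsilon$ of a matrix of rank at most $r$, where $r\ge1$. There is $\hat X$ with $\|X-\hat X\|_F\le25\varepsilon$ that is determined by $O\{r(\log p)^2\}$ rows and columns of $X$, their indices, and an integer weight at most $p$ for each selected column.*

*Proof.* Let the matrix $W$ have at most $r$ columns, which are orthonormal, and write $W_i$ for its rows. Put $X'=(I-WW^T)X$. Let $\pi_i$ be the least number $2^{-j}$, with $j\ge0$ an integer, that is at least

$$\min\{1,\ \max(p^{-1},\,C\|W_i\|^2\log p)\}.$$

Let $D$ be diagonal with independent entries, equal to $1/\pi_i$ with probability $\pi_i$ and to zero otherwise.

The summands of $W^TDW-I$ are centred. Their norms, and the norm of the sum of their variances, are at most $1/(C\log p)$. The matrix Bernstein inequality (Tropp, 2012) gives $W^TDW\succeq I/2$ with probability at least $0.9$. Since $W^TX'=0$, the expectation of $\|W^TDX'\|_F^2$ is

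$$\sum_i(\pi_i^{-1}-1)\|W_i\|^2\|X_i'\|^2\le\|X'\|_F^2 .$$

By Markov's inequality we can choose $D$ with $O(r\log p)$ nonzero entries, $W^TDW\succeq I/2$ and $\|W^TDX'\|_F\le2\|X'\|_F$. The matrix $J=W(W^TDW)^{-1}W^TD$ depends only on $D$ and the span of $W$, and

$$\|X-JX\|_F=\|X'-JX'\|_F\le5\|X'\|_F .$$

Apply this first to the column space of the given matrix of low rank. The rows of $JX$ lie in the span of the $O(r\log p)$ selected rows of $X$, and $\|X-JX\|_F\le5\varepsilon$. Apply it again to $X^T$ and this span. Transposing the resulting approximation gives $\hat X$. □

Call an edge of $\Gamma$ *clean for $K$* if it is regular and $R(K)-\tau Y$ has modulus less than $\tau/2$ at all its $2k+3$ cells.

**Lemma 8.** *With high probability, the following holds for every grid matrix $K$ with at most $(k+4)N$ nonzero entries above the diagonal and $nH(K)\le N(\log p)^5$. All but $\tilde O(N/\sqrt m)$ edges of $\Gamma$ are clean for $K$.*

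*Proof.* The matrix $X=R(K)-\tau Y$ is a block of $\Lambda^TK\Lambda-\Omega=\Omega^{1/2}\Delta\Omega^{1/2}$, where $\Delta$ is symmetric with the eigenvalues $x_j$ of (13). Separate the eigenvalues with $|x_j|>1$ from the others. This shows that $X$ is within squared Frobenius distance $\tilde O(N/n)$ of a matrix of rank $\tilde O(N/n)$. By (12), $X$ has $\tilde O(N)$ nonzero entries, all in a fixed set of size $p^{O(1)}$.

Replace by zeros every row or column of $X$ with more than $dm$ nonzero entries, and keep the name $X$. The approximation by low rank persists. Only $\tilde O\{N/(dm)\}$ rows and columns are affected, and by Lemma 4 they contain $\tilde O(N/m)$ cells of edges.

Lemma 7 now gives $\hat X$ with $\|X-\hat X\|_F^2=\tilde O(N/n)$. The two matrices therefore differ by $\tau/4$ or more at only $\tilde O(N/m)$ cells. The matrix $\hat X$ is described by $\tilde O(Ndm/n)\le N/m$ bits. It thus belongs to a list of at most $e^{N/m}$ matrices that does not depend on the random construction.

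Let $\mathcal B$ be the set of cells where $|\hat X|\ge\tau/4$. Its size is $\tilde O(N)$, which is at most $m^{2k}$ by (8). A fixed set of at most $m^{2k}$ cells contains a uniform cell with probability at most $1/m$. It therefore contains more than $N/\sqrt m$ members of a given family with probability at most $e^{-N/\sqrt m}$. A union bound over the list and the families shows that, with high probability, every set $\mathcal B$ that arises contains $\tilde O(N/\sqrt m)$ cells of edges.

A cell where $|X|\ge\tau/2$ either lies in $\mathcal B$ or has $|X-\hat X|\ge\tau/4$. Cells of regular edges are distinct. Adding the irregular edges and those affected by the zeroed rows and columns completes the proof. □

### 5.5 Counting edges

A *vertex tile* is a tile that touches an end cell of a regular edge, and no interior cell of any regular edge. By Lemma 4, all the end cells of regular edges that it touches are at one vertex of $\Gamma$. Let $\mathcal C(G)$ be the set of vertices at which $G$ has a vertex tile. Let $u(G)$ be the number of edges of $\Gamma$ not covered by $\mathcal C(G)$. Clearly

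$$|\mathcal C(G)|+u(G)\ge\operatorname{vc}(\Gamma). \tag{14}$$

**Lemma 9.** *If $K\in M^+(G)$ and all but $N'$ edges of $\Gamma$ are clean for $K$, then*

$$|E|\ge kN+|\mathcal C(G)|+u(G)-(k+1)N' .$$

*Proof.* Fix a clean edge $e$. Then $|R(K)|>\tau/2$ at each $P_j$, so each $P_j$ is touched by a tile, while $|R(K)|<\tau/2$ at each $Q_c$. Let $\mathcal T_e$ be the set of tiles touching an interior cell of $e$. We claim that together they touch at most $2|\mathcal T_e|$ of the cells $P_j$.

Two distinct cells $P_i,P_j$ are close only if they are consecutive, or are $P_{c-1},P_{c+1}$ at a corner. A tile therefore touches at most two of these cells, unless it touches exactly $P_{c-1},P_c,P_{c+1}$. In that case it also touches $Q_c$, with the same modulus as at $P_c$. A second tile must then touch $P_c$ or $Q_c$.

Apart from the three cells already touched, only $P_{c-2}$ and $P_{c+2}$ among the $P_j$ can be close to $P_c$ or $Q_c$. They are not close to each other. The two tiles together thus touch at most four of the $P_j$, and further tiles touching the same three cells add nothing. The pairs of tiles at the two corners are disjoint, since $P_2,Q_2$ differ from $P_{k+2},Q_{k+2}$ in the column positions $4,\dots,k+1$. This proves the claim.

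There are $2k-1$ interior cells $P_j$, so $|\mathcal T_e|\ge k$. If $|\mathcal T_e|=k$, some end cell of $e$ is touched by a tile outside $\mathcal T_e$. By Lemma 4 this is a vertex tile, so $\mathcal C(G)$ covers $e$. Hence $|\mathcal T_e|\ge k+1$ for at least $u(G)-N'$ clean edges. Again by Lemma 4, the sets $\mathcal T_e$ are disjoint, and they contain no vertex tile. Summing gives the result. □

**Proposition 4.** *Let $0<\gamma<1$, and let $c_1$ be large enough in terms of $\gamma$ and $\delta$. Put $\Pi_0=\exp\{c_*-\lambda(s_*+\gamma N)\}$, and call $G$ plausible if $\Pi(G)\ge p^{-2|E|}e^{-\gamma\lambda N}\Pi_0$. Fix a minimum vertex cover $\mathcal C$. With high probability:*

*(i) $\Pi(G_{\mathcal C})\ge\Pi_0$;*

*(ii) the implausible graphs have total posterior probability at most $2e^{-\gamma\lambda N}\Pi_0$;*

*(iii) every plausible graph satisfies*

$$s_*-\gamma N\le kN+|\mathcal C(G)|+u(G)-\gamma N\le|E|\le s_*+3\gamma N .$$

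*Proof.* Part (i) follows from Lemma 5 and (10), and part (ii) from (4). For a plausible graph, Lemma 6 gives

$$2nH(K_G)+\lambda\Big(1-\frac C{c_1k}\Big)|E|\le\lambda\Big(s_*+2\gamma N+\frac{CN}{c_1}\Big).$$

Since $s_*\le(k+1)N$, for large $c_1$ this implies $|E|\le s_*+3\gamma N$ and $nH(K_G)\le N(\log p)^5$. Lemmas 8 and 9 therefore apply, with $(k+1)N'=o(N)$. Together with (14), they give (iii). □

### 5.6 The lower bound

The main result for high-dimensional data now follows.

**Theorem 2.** *Let $m$, $n$ and $w$ be functions of $p$, computable in time polynomial in $p$, that satisfy (6) for large $p$. Suppose that $m$ is nondecreasing and that $n(p+1)\le2n(p)$. Under randomised ETH, no randomised algorithm performs (a) or (c) in time*

$$\exp(np/m^{13})$$

*for all large $p$. This remains true if the algorithm need only work for independent samples from distributions $N_p(0,\Sigma)$ satisfying (9), with its failure probability or total variation error averaged over the sample.*

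*Proof.* Take an instance $(\Gamma,h)$ of Proposition 1(ii) with $N$ large. Let $p$ be the least integer with $np/m^{12}\ge N$. The growth conditions give $np/m^{12}\le4N$, so (7) holds. Construct $\Sigma$, simulate the data, and run the algorithm to obtain a graph $G$.

Use Proposition 4 with $\gamma\le\gamma_0/5$. By (i) and (ii), for either task $G$ is plausible with probability at least $3/4-o(1)$. By (iii), $|E|-kN$ is then at most $h+3\gamma N$ if $\operatorname{vc}(\Gamma)\le h$, and at least $h+4\gamma N$ if $\operatorname{vc}(\Gamma)\ge h+\gamma_0N$.

The two cases are thus distinguished in time $\exp(4N/m)+N^{O(1)}$. Since $N\le p^2$, this contradicts Proposition 1(ii) when $c_0>c_2$. □

Two choices of $m$ are of interest. With $m=\lceil(\log p)^{c_0}\rceil$ and $w=2^{-\lceil(\log p)^2\rceil}$, the lower bound is $\exp\{np/(\log p)^{O(1)}\}$. The samples are bounded by $p$ with high probability, so Proposition 3 matches this exponent up to powers of $\log p$.

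With $m=\lceil p^\varepsilon\rceil$, where $0<\varepsilon<1/16$, the prior odds can be a fixed power, $w=p^{-\lceil c_1/\varepsilon\rceil}$. The lower bound is then $\exp\{\Omega(np^{1-13\varepsilon})\}$. For both choices the exponent is at least $pm^3$, far above the $O(p)$ needed for decomposable graphs.

## 6 Consequences for stochastic search

In practice the posterior is explored by a Markov chain. Its *mixing time* is the number of steps needed to come within total variation distance $1/4$ of $\Pi$ from the worst starting point. For such chains, the construction of §5 gives a bound that needs no complexity hypothesis.

**Theorem 3.** *Assume (6). For large $p$ there is $\Sigma$ satisfying (9) such that the following holds with high probability for $n$ independent draws from $N_p(0,\Sigma)$. Every Markov chain on graphs that has stationary distribution $\Pi$, and changes at most $np/m^{13}$ edges per step, has mixing time at least $\exp(np/m^{13})$.*

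*Proof.* Let $N$ be the largest multiple of three not exceeding $np/m^{12}$. Let $\Gamma$ be a cubic bipartite expander with parts $V_1,V_2$ of size $N/3$. Thus, for an absolute $\varepsilon_0>0$, every set of $j\le N/3$ vertices has at least $\varepsilon_0j$ edges leaving it. A random cubic bipartite graph has this property with high probability; see Hoory et al. (2006) for background. Both parts are minimum vertex covers. Apply Proposition 4 to both, with $\gamma\le\varepsilon_0/72$.

Let $G$ be plausible, and let $v(G)$ count the edges of $\Gamma$ with both ends in $\mathcal C(G)$. Counting incidences gives $3|\mathcal C(G)|=N-u(G)+v(G)$. Part (iii) then gives $u(G)+v(G)\le12\gamma N$. The left-hand side is the number of edges leaving the symmetric difference of $\mathcal C(G)$ and $V_1$. By expansion, $\mathcal C(G)$ differs in at most $N/6$ vertices from $V_1$ or from $V_2$.

This divides the plausible graphs into two classes $\mathcal G_1$ and $\mathcal G_2$. Changing one edge of $G$ changes $\mathcal C(G)$ by at most one vertex. The classes are therefore at least $N/3$ edge changes apart, and the chain cannot move directly between them.

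The set $\mathcal C(G_{V_i})$ is $V_i$ with $o(N)$ vertices removed. Hence $G_{V_i}\in\mathcal G_i$, and both classes have probability at least $\Pi_0$. One of them has probability at most $1/2$. The stationary flow out of it enters implausible graphs, so by (ii) it is at most $2e^{-\gamma\lambda N}$ times the probability of the class. The bottleneck inequality (Levin & Peres, 2017, §7.2) bounds the mixing time below by a quarter of the reciprocal of this ratio. This bound is $e^{\gamma\lambda N}/8\ge\exp(np/m^{13})$.

These events have high probability jointly over $\Sigma$ and the sample, so a suitable fixed $\Sigma$ exists. □

Theorem 3 covers chains that add, delete or swap edges, and chains that redraw the whole neighbourhood of a vertex. It applies however their proposals use the data, and even if every marginal likelihood is known exactly.

All three theorems concern the worst case. In §5, the true edges given by $Y$ have partial correlations of modulus less than $n^{-1/2}$, so the results do not exclude fast algorithms when every true edge is strong. Theorems 2 and 3 also require the sparsity prior in (6). We have not determined the cost for the uniform prior when $n$ is much smaller than $p$.

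## 7 References

Alimonti, P. & Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theor. Comp. Sci.* **237**, 123-34.

Atay-Kayis, A. & Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* **92**, 317-35.

Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Info. Theory* **37**, 1034-54.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*, Ed. D. Fisher & H.-J. Lenz, pp. 121-30. New York: Springer.

Cormen, T. H., Leiserson, C. E., Rivest, R. L. & Stein, C. (2009). *Introduction to Algorithms*, 3rd ed. MIT Press.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. Assoc. Comp. Mach.* **54**, article 12.

Drineas, P., Mahoney, M. W. & Muthukrishnan, S. (2008). Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Applic.* **30**, 844-81.

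Golovnev, A., Regev, O. & Weinstein, O. (2018). The minrank of random graphs. *IEEE Trans. Info. Theory* **64**, 6990-5.

Hoory, S., Linial, N. & Wigderson, A. (2006). Expander graphs and their applications. *Bull. Am. Math. Soc.* **43**, 439-561.

Impagliazzo, R., Paturi, R. & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comp. Syst. Sci.* **63**, 512-30.

Jones, B., Carvalho, C., Dobra, A., Hans, C., Carter, C. & West, M. (2005). Experiments in stochastic computation for high-dimensional graphical models. *Statist. Sci.* **20**, 388-400.

Kangas, K., Niinimäki, T. & Koivisto, M. (2014). Learning chordal Markov networks by dynamic programming. *Adv. Neural Info. Proces. Syst.* **27**.

Koivisto, M. & Sood, K. (2004). Exact Bayesian structure discovery in Bayesian networks. *J. Mach. Learn. Res.* **5**, 549-73.

Kowalik, Ł. & Socała, A. (2018). Tight lower bounds for list edge coloring. arXiv:1804.02537.

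Lenkoski, A. & Dobra, A. (2011). Computational aspects related to inference in Gaussian graphical models with the G-Wishart prior. *J. Comp. Graph. Statist.* **20**, 140-57.

Levin, D. A. & Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Providence: American Mathematical Society.

Lovász, L. & Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proc. 47th IEEE Symp. Found. Comp. Sci.*, pp. 57-68.

Mohammadi, R., Massam, H. & Letac, G. (2023). Accelerating Bayesian structure learning in sparse Gaussian graphical models. *J. Am. Statist. Assoc.* **118**, 1345-58.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comp.* **24**, 227-34.

Papadimitriou, C. H. & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comp. Syst. Sci.* **43**, 425-40.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.* **29**, 391-411.

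Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. *Artif. Intel.* **143**, 123-38.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comp. Math.* **12**, 389-434.

Uhler, C., Lenkoski, A. & Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Ann. Statist.* **46**, 90-118.

Valiant, L. G. (1982). A scheme for fast parallel communication. *SIAM J. Comp.* **11**, 350-61.

Vogels, L., Mohammadi, R., Schoonhoven, M. & Birbil, Ş. İ. (2024). Bayesian structure learning in undirected Gaussian graphical models: literature review with empirical comparison. *J. Am. Statist. Assoc.* **119**, 3164-82.

Yang, Y., Wainwright, M. J. & Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44**, 2497-532.
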